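\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Cohorts, Handovers, and the Optimal Number of Cloud Updates for Group-Based Nonconvex Optimization in Edge Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Group-based methods for edge networks let each edge server compute with its own clients between two cloud updates. We determine how many cloud updates the choice of groups can save for smooth nonconvex objectives. Suppose that $M$ clients with $L$-smooth losses form groups of size $m$, that an edge server observes its group through at most $q$ cohort sums per window, and that at most $S$ client handovers occur. Let $\Delta$ be the initial gap and $T=L\Delta/\epsilon^2$. Whenever $T+S\ge M$, the optimal number of windows for finding an $\epsilon$-stationary point is $1+T/q+T/\sqrt m+T^2/(T+S)$, up to polylogarithmic factors. In particular, methods that use only group objectives, such as group-based ADMM, need essentially as many windows as gradient descent, even with large groups that are redrawn in every window. The lower bound holds in high dimension for all randomized first-order methods with polynomially many local queries. It allows the groups to be chosen with full knowledge of the losses. A recursive gradient method on sampled cohorts attains the bound.
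\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ierarchical} training places edge servers between the clients and the cloud \cite{Liu2020}. Communication inside a group is cheap, while a cloud update has to wait for all groups. In the Windowed and Quantized Group-Based Alternating Direction Method of Multipliers (WQ-GADMM) of Wei et al.\ \cite{Wei2026}, each cloud update takes one \emph{window}, during which every edge server runs a local solver on the summed loss of its group. For smooth nonconvex losses, the average squared residual decreases inversely with the number of windows, up to a quantization term. Gradient descent has the same order with one gradient per group and window.

The grouping seems to offer a way to do better. WQ-GADMM fixes its groups by computation time, but they could be drawn at random, balanced using the data, or changed during training. At any fixed point, the gradient of a random group of $m$ clients deviates from the global gradient about $\sqrt m$ times less than that of one client \cite{Wang2022}. An edge server might therefore take many useful steps before it needs the cloud. Standard communication lower bounds do not rule this out, because they choose the losses after the partition is known \cite{Arjevani2015,Patel2022}.

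We show that the possible gain depends on the group size $m$ and on two further resources. One is the number $q$ of \emph{cohorts} in a group whose summed losses the edge server can observe separately. The other is the total number $S$ of client \emph{handovers} between groups. Gradient descent uses order $T=L\Delta/\epsilon^2$ windows. For $M$ clients and $T+S\ge M$, the optimal number is
\begin{equation}
\widetilde\Theta\Big(1+\frac Tq+\frac T{\sqrt m}+\frac{T^2}{T+S}\Big).
\label{eq:main}
\end{equation}
Here the hidden factors are polylogarithmic in $M$, $T$, and the number of local queries.

Our contributions are the following.
\begin{enumerate}
\item We prove that no grouping policy improves the worst-case order of a method that sees only group objectives ($q=1$). Such a method needs $\widetilde\Omega(T)$ windows, even if each group holds half of the clients and the groups are reselected in every window with full knowledge of the losses.

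\item We establish the full trade-off \eqref{eq:main}. Up to logarithms, dividing the number of windows by $K$ requires $K$ cohorts per group, groups of size $K^2$, and on average $K^2$ handovers per window. A recursive gradient method shows that these resources suffice.

\item We construct fixed smooth losses that act like an adaptive adversary. They read from an iterate which clients produced it and give the next descent direction to other clients. Their exact gradients do not reveal how to forge this record.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model. Sections~\ref{sec:alg} and~\ref{sec:upper} present and analyze the algorithm. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Client Grouping in Edge Networks}

Groups have been formed by computation time \cite{Wei2026}, by data distribution \cite{Mhaisen2020}, and at random \cite{Wang2022}. Changes of group caused by mobility are studied in \cite{Feng2021,Chen2023}. These papers analyze particular algorithms. The closest is that of Wang et al.\ \cite{Wang2022}, where random grouping reduces the heterogeneity term of hierarchical stochastic gradient descent. The stepsize there is inversely proportional to the cloud period, so the guarantee still requires order $T$ cloud updates. Access through sums arises in group-based ADMM and under secure aggregation \cite{Bonawitz2017}.

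\subsection{Oracle and Communication Complexity}

Carmon et al.\ prove the $\Omega(T)$ oracle bound using a chain of hidden directions \cite{Carmon2020}. Splitting a chain between prescribed machines gives communication lower bounds \cite{Arjevani2015,Patel2022}. These instances lose their force when one group may contain clients of both kinds. Peng et al.\ obtain the optimal finite-sum query bound under individual smoothness by giving each component a noisy share of each hidden direction \cite{Peng2026}. We use shares of this kind, but our edge servers may query their clients at no cost in windows. Our upper bound adapts the recursive estimator of \cite{Nguyen2017,Fang2018}, which is run on a single machine between synchronizations in \cite{Patel2022}.

\subsection{Fingerprinting and Cut-Matching Games}

Fingerprinting arguments show that an accurate estimate of a high-dimensional mean identifies its samples. An adaptive analyst can exploit this over many rounds \cite{Hardt2014,Steinke2015}. In stochastic convex optimization, full-batch methods can generalize worse than stochastic ones \cite{Amir2021}, and a loss can make gradient descent encode its sample in the iterate \cite{Livni2024}. We build on these ideas. Here the analyst must be part of a fixed smooth function, and the encoding must be forced on every algorithm. To learn the groups, our analyst uses the cut-matching game \cite{KRV2009} in its matrix-exponential form \cite{OSVV2008}, with the random projection step of \cite{ARV2009}.

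\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{Client Model and Grouping Schedules}

There are $G\ge2$ edge servers and $M=Gm$ clients. Client $i$ has a loss $F_i$, and the global objective is $F=M^{-1}\sum_iF_i$.

\begin{assumption}[Smooth losses]
\label{assu:smooth}
The losses are defined on a Euclidean space of arbitrary finite dimension. Each $\nabla F_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.
\end{assumption}

The goal is a point $\hat x$ with $\|\nabla F(\hat x)\|\le\epsilon$. We assume $T=L\Delta/\epsilon^2\ge1$.

A \emph{schedule} specifies, for each window $r=1,\ldots,R$, a partition of the clients into groups $\mathcal C_{r,1},\ldots,\mathcal C_{r,G}$ of size $m$. It also partitions each of these groups into at most $q$ cohorts, where $1\le q\le m$. A handover occurs whenever a client belongs to different edge servers in two consecutive windows. An \emph{$(R,q,S)$-schedule} has at most $S$ handovers, and $S=\infty$ is allowed. Changing the cohorts inside a group is free.

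\subsection{Windowed Methods}

In each window, each edge server makes $N$ successive queries. A query names a point $x$ and a cohort $B$ of the server's group. It returns the exact value and gradient of $\sum_{i\in B}F_i$ at $x$. The \emph{past} of a query consists of all queries in earlier windows and the earlier queries of the same server in the current window.

A \emph{method} chooses each query as a measurable function of a shared random seed, the schedule, and the replies to its past. It chooses $\hat x$ from the seed, the schedule, and all replies. Memory and message lengths are unrestricted. With at most $N$ local gradient evaluations per window, WQ-GADMM is a method with $q=1$ and $S=0$, for any quantizers and any cache age.

Our lower bound holds for all schedules at once on a single instance. It therefore covers schedules designed with knowledge of the losses. It also covers adaptive schedules, since an adaptive run equals the run in which its realized schedule was fixed in advance.

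\section{Cohort-Based Recursive Gradient Method}
\label{sec:alg}

\subsection{Cohort Sampling and Local Updates}

Fix an integer $K\le\min\{q,\sqrt m\}$. A cycle has two windows. In the first, the cloud collects $v_0=\nabla F(x_0)$. For the second, it draws a uniformly random sequence of disjoint client sets $B_1,\ldots,B_{K-1}$, each of size $K$, and swaps their members into group $1$. These sets and the rest of the group are its cohorts. This uses at most $2K(K-1)$ handovers.

Edge server $1$ then takes the steps $x_{k+1}=x_k-v_k/(2L)$ for $k=0,\ldots,K-1$. For $k\ge1$, put $B_{<k}=\bigcup_{j<k}B_j$ and $d_i^k=\nabla F_i(x_k)-\nabla F_i(x_{k-1})$. The estimator is
\begin{equation}
v_k=v_{k-1}+\frac1M\sum_{i\in B_{<k}}d_i^k
+\frac{M-|B_{<k}|}{MK}\sum_{i\in B_k}d_i^k .
\label{eq:estimator}
\end{equation}
Cohorts that have already influenced the iterate enter with their true weights. Only the new cohort represents the remaining clients. At most $K^2\le m$ queries are needed.

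\subsection{Cloud Update and Overall Algorithm}

The cloud starts the next cycle from $x_K$, as in Algorithm~\ref{alg:main}.

\begin{algorithm}[!t]
\caption{Cohort-Based Recursive Gradient Method}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Steps per cycle $K$; initial point $x_0=0$.
\FOR{$\lceil40T/K\rceil$ cycles}
\STATE First window: collect $v_0=\nabla F(x_0)$.
\STATE Draw $B_1,\ldots,B_{K-1}$ and swap them into group $1$.
\STATE Second window: compute $x_1,\ldots,x_K$ at edge server $1$ using \eqref{eq:estimator}.
\STATE Record $x_0,\ldots,x_{K-1}$ and set $x_0\leftarrow x_K$.
\ENDFOR
\STATE \textbf{return} a uniformly random recorded point.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:upper}

\begin{theorem}[Window upper bound]
\label{thm:upper}
Let Assumption~\ref{assu:smooth} hold, let $N\ge m$, and set
\[
K=\max\big\{1,\lfloor\min\{q,\sqrt m,T,S/(82T)\}\rfloor\big\}.
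\]
Algorithm~\ref{alg:main} makes at most $S$ handovers and uses
\[
O\Big(1+\frac Tq+\frac T{\sqrt m}+\frac{T^2}{T+S}\Big)
\]
windows. Its output is $\epsilon$-stationary with probability at least $0.9$.
\end{theorem}

\begin{IEEEproof}
Given the earlier cycles and $B_1,\ldots,B_{k-1}$, the point $x_k$ is fixed and $B_k$ is a uniform $K$-subset of the remaining clients. Hence $v_k-v_{k-1}$ has conditional mean $\nabla F(x_k)-\nabla F(x_{k-1})$ and variance at most $L^2\|x_k-x_{k-1}\|^2/K$. Summing over $k=0,\ldots,K-1$ gives
\[
\sum_k\mathbb E\|v_k-\nabla F(x_k)\|^2\le L^2\sum_k\mathbb E\|x_{k+1}-x_k\|^2 .
\]
Smoothness gives
\begin{align*}
F(x_{k+1})\le{}&F(x_k)-\frac{\|\nabla F(x_k)\|^2}{4L}-\frac L2\|x_{k+1}-x_k\|^2\\
&+\frac{\|v_k-\nabla F(x_k)\|^2}{4L}.
\end{align*}
The expected squared gradient norms at the recorded points therefore sum to at most $4L\Delta$. There are at least $40T$ such points, so Markov's inequality gives the success probability. There are at most $41T/K$ cycles, hence at most $82T/K$ windows and $82T(K-1)\le S$ handovers. Substituting $K$ proves the claim.
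\end{IEEEproof}

\section{Lower-Bound Analysis}
\label{sec:lower}

We first describe combinatorial games that take many windows to complete. We then convert a game into smooth losses. Finally, we show that any method that finds a stationary point of these losses has completed the game.

\subsection{Games and Notation}

Assume $R\le T$ and put $\ell=\log_2(NMT)\ge1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A quantity is \emph{polynomial} if it is at most $2^{C\ell}$. The \emph{size} of a map is the largest of its supremum norm, the supremum norm of its derivative, and the Lipschitz constant of its derivative.

Fix a smooth function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$, and $s'>0$ on $(0,1)$. Since $s\ge0$ and $s''$ is bounded, $s'\le C\sqrt s$. Let $c_0$ be the constant of Lemma~\ref{lem:separated} below. An integer $b\ge1$ is \emph{admissible} if $b=1$ or $16b\le c_0M$.

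A \emph{game} has an admissible $b$ and polynomial integers $D\ge1$ and $E\ge2$. To every \emph{memory} $w\in\mathbb R^D$ it assigns two client sets $A^1(w),A^2(w)$, each with at least $c_0M$ elements, and a map of polynomial size
\[
\Gamma_w:[0,1]^{A^1(w)}\times[0,1]^{A^2(w)}\to[-1,1]^D .
\]
The two sets will hold the next descent direction. The map updates the memory according to which of their members were used.

Put $\mu=1/(2M^2E)$ and
\[
\mathcal W=\bigcup_{j=0}^D\mu\Big(\mathbb Z^D+\frac j{D+1}\mathbf1\Big).
\]
A game with $Y\ge1$ \emph{epochs} has levels $0,\ldots,Z$, where $Z=YE\le T$. Level $eE+t$, with $0\le t<E$, is \emph{position} $t$ of epoch $e$. It contains one \emph{node} $n$ for each memory $w_n\in\mathcal W$ with $\|w_n\|_\infty\le2t$. The only node on level $eE$ is called \emph{root} $e$. The logarithm of the number of nodes is polynomial.

Fix a schedule. A \emph{play} is a family of sets $O_{r,g}$ of \emph{open} nodes, one for each window and server. Each contains root $0$ and $O_{<r}=\bigcup_{r'<r}\bigcup_{g'}O_{r',g'}$. For every other node $n'\in O_{r,g}$, there must be a nonempty finite family of \emph{moves} $(n,a^1,a^2)$. In a move, $n\in O_{r,g}$ lies one level below $n'$, and $a^\sigma\in[0,1]^{A^\sigma(w_n)}$. The following must hold.
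\begin{enumerate}
\item[(P1)] Unless $n'$ is a root, $w_{n'}$ is within $\mu$, in the maximum norm, of a convex combination of the points $w_n+\Gamma_{w_n}(a^1,a^2)$.
\item[(P2)] At least $b$ entries of each $a^\sigma$ equal $1$.
\item[(P3)] Call the move \emph{fresh} if $n\notin O_{<r}$. In a fresh move, $a^1$ and $a^2$ vanish outside $\mathcal C_{r,g}$. Moreover, some cohort $B$ of $\mathcal C_{r,g}$ meets $A^1(w_n)$, and $a^1=1$ on $B\cap A^1(w_n)$.
\end{enumerate}

A play is \emph{complete} if root $Y$ is open in window $R$. In that case let $r_e$ be the first window in which root $e$ is open. Following moves downward shows that an open node has an open node on each lower level. Thus $1=r_0\le\cdots\le r_Y\le R$, and no node of epoch $e$ is open before window $r_e$.

\subsection{Auxiliary Lemmas on Games}

\begin{lemma}[Separated sets]
\label{lem:separated}
There is an absolute $c_0\in(0,1/2]$ with the following property. If $v_1,\ldots,v_M$ are unit vectors with $\sum_{i,j}\ip{v_i}{v_j}\le M^2/2$, there are sets $B^1,B^2$, each with at least $2c_0M$ elements, such that $\|v_i-v_j\|^2\ge2c_0/\ell$ for all $i\in B^1$, $j\in B^2$.
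\end{lemma}

\begin{IEEEproof}
The mean of $\|v_i-v_j\|^2$ is at least $1$, so at least $M^2/7$ ordered pairs have $\ip{v_i}{v_j}\le3/4$. For a standard Gaussian vector $\xi$, let $B^1=\{i:\ip\xi{v_i}\le0\}$ and $B^2=\{j:\ip\xi{v_j}\ge1\}$. Each of those pairs lies in $B^1\times B^2$ with probability at least $c$. Hence $|B^1||B^2|\ge c'M^2$ with probability at least some absolute $c'>0$. For large $C$, a union bound gives $|\ip\xi{v_i-v_j}|\le C\sqrt\ell\,\|v_i-v_j\|$ for all pairs with probability greater than $1-c'$. Some $\xi$ has both properties.
\end{IEEEproof}

The first game excludes clients as soon as they are used.

\begin{lemma}[Exclusion game]
\label{lem:exclusion}
For admissible $b$ and $E=2+\lfloor4\min\{q,m/b\}\rfloor$, there is a game in which every complete play satisfies $R\ge Y+1$.
\end{lemma}

\begin{IEEEproof}
Take $D=M$. Let $A^1(w)=A^2(w)=\{i:w_i\le1/2\}$ if this set has at least $M/2$ elements, and use all clients otherwise. Let coordinate $i$ of $\Gamma_w$ be $a^1_i$ for $i\in A^1(w)$, and $1$ for the other $i$.

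Suppose $r_{e+1}=r_e=r$, with root $e+1$ in $O_{r,g}$. All moves from nodes of epoch $e$ in this window are fresh, and $O_{r,g}$ contains a node at position $E-1$. Consider a node of this epoch in $O_{r,g}$, with position $t$ and memory $w$. Induction with (P1) and (P3) gives $w_i\le t\mu<1/2$ for $i\notin\mathcal C_{r,g}$. Since $m\le M/2$, the first case in the definition of $A^1(w)$ applies.

Let $\mathcal B$ be the partition of $\mathcal C_{r,g}$ into cohorts or into singletons, and put $j=1$ or $j=b$, respectively. The function
\[
\Psi(w)=\sum_{B\in\mathcal B}\min\Big\{1,\min_{i\in B}w_i\Big\}
\]
is concave and nondecreasing. By (P3) or (P2), respectively, every move has at least $j$ parts that contain a coordinate at most $1/2$ and have all their coordinates increased by $1$. So $\Psi$ grows by at least $j/2$. Convex combinations preserve a lower bound on $\Psi$, and rounding costs at most $M\mu\le1/4$.

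Therefore $tj/4\le\Psi(w)\le|\mathcal B|$. This gives $t\le4\min\{q,m/b\}$, which fails for $t=E-1$. Hence $r_{e+1}>r_e$ for all $e$.
\end{IEEEproof}

The second game learns which clients are grouped together and asks for pairs that are not.

\begin{lemma}[Expansion game]
\label{lem:expansion}
Let $C_1$ be a sufficiently large absolute constant. For admissible $b$ and $E=\lceil C_1\ell^2M/b\rceil$, there is a game in which every complete play satisfies
\begin{equation}
R+\ell^2S/b\ge cZ/\ell .
\label{eq:expansion}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Memories are $M\times M$ matrices $W$. Let $\mathcal X$ consist of the positive semidefinite matrices with unit diagonal and entry sum at most $M^2/2$. Define the concave function
\[
\Psi(W)=\min_{X\in\mathcal X}\Big\{\ip XW+\frac2b\tr(X\ln X)\Big\}.
\]
On $\mathcal X$ we have $0\le\tr(X\ln X)\le M\ell$. The identity lies in $\mathcal X$, so $\Psi(0)=0$. The minimizer $X_W$ is positive definite, since otherwise the objective has slope $-\infty$ toward the identity.

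Apply Lemma~\ref{lem:separated} to vectors with Gram matrix $X_W$. Let $A^\sigma(W)$ consist of the $\lceil|B^\sigma|/2\rceil$ elements of $B^\sigma$ with the smallest $W_{ii}$. These two sets are disjoint. Put $p^\sigma=a^\sigma/(\|a^\sigma\|_1+1-s(\|a^\sigma\|_1))$ and
\[
\Gamma=\Gamma_W(a^1,a^2)=\sum_{i,j}p^1_ip^2_j(\mathbf1_i-\mathbf1_j)(\mathbf1_i-\mathbf1_j)^\top,
\]
where $\mathbf1_i$ is a coordinate vector. By (P2), in a move each $p^\sigma$ is a probability vector with entries at most $1/b$. Thus $\tr\Gamma=2$, $\Gamma_{ii}\le1/b$, and the eigenvalues of $b\Gamma/2$ lie in $[0,1]$. Let $W$ be the memory of an open node at position $t$ of epoch $e$. We prove three bounds by induction on $t$.

\emph{Potential.} Let $\mathcal D(X,X')=\tr(X\ln X-X\ln X'-X+X')$. First-order optimality of $X_W$ gives
\begin{align*}
\Psi(W+\Gamma)-\Psi(W)&\ge\min_{X\succeq0}\Big\{\ip X\Gamma+\frac2b\mathcal D(X,X_W)\Big\}\\
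&=\frac2b\tr\big(X_W-e^{\ln X_W-b\Gamma/2}\big)\\
&\ge\frac12\ip{X_W}\Gamma\ge\frac{c_0}\ell .
\end{align*}
The last line uses the Golden--Thompson inequality $\tr e^{P+Q}\le\tr(e^Pe^Q)$ for symmetric matrices, the bound $1-e^{-x}\ge x/2$ on $[0,1]$, and Lemma~\ref{lem:separated}. Rounding changes $\Psi$ by at most $M^2\mu$. By concavity,
\begin{equation}
\Psi(W)\ge c_0t/\ell-tM^2\mu .
\label{eq:potential}
\end{equation}

\emph{Diagonal.} We have $W_{jj}\ge-t\mu$ and $\tr W\le2t+tM\mu$, so $\sum_j(W_{jj})_+\le2E$. For $i\in A^\sigma(W)$, at least $c_0M$ diagonal entries are at least $W_{ii}$, and hence $W_{ii}\le2E/(c_0M)$. A move increases only these diagonal entries. Consequently, for all $i$,
\begin{equation}
W_{ii}\le\frac{2E}{c_0M}+\frac1b+t\mu\le\frac{CE}M .
\label{eq:diagonal}
\end{equation}

\emph{Windows.} Let $X^e_{ij}$ be $1$ if $i$ and $j$ share a group in window $r_e$, and $0$ otherwise. Then $X^e\in\mathcal X$. Let $\mathcal U_e$ be the set of clients handed over between windows $r_e$ and $r_{e+1}$, and define the linear function
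\[
\mathcal L(W)=\frac12\ip{X^e}W-\sum_{i\in\mathcal U_e}W_{ii}.
\]
For independent $i\sim p^1$ and $j\sim p^2$,
\[
\mathcal L(\Gamma)=\Pr(X^e_{ij}=0)-\Pr(i\in\mathcal U_e)-\Pr(j\in\mathcal U_e).
\]
This is at most $1$. For a fresh move in a window $r\le r_{e+1}$ it is at most $0$, because $i$ and $j$ then share a group in window $r$. Any other move starts from a node that was open in window $r-1$. Thus a node that is open in window $r\le r_{e+1}$ satisfies
\begin{equation}
\mathcal L(W)\le r-r_e+tM^2\mu .
\label{eq:windows}
\end{equation}

Some node at position $E-1$ is open in window $r_{e+1}$. For this node, combine \eqref{eq:potential}--\eqref{eq:windows} with $\Psi(W)\le\ip{X^e}W+2M\ell/b$:
\[
\frac{c_0(E-1)}\ell\le2(r_{e+1}-r_e)+\frac{CE|\mathcal U_e|}M+\frac{2M\ell}b+2 .
\]
For large $C_1$, the last two terms are at most half of the left side. Sum over $e$ and use $\sum_e|\mathcal U_e|\le S$ and $E/M\le C\ell^2/b$.
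\end{IEEEproof}

\subsection{Keys, Shares, and Tracers}

Fix a game. Set
\[
N_0=NGR+1,\quad N_1=1+N_0(D+1)Z,\quad \theta=\frac1{15MN_1}.
\]
Let $d$ be a sufficiently large absolute power of $\lceil NMT\rceil$. The keys $e_n$ and the Gaussian variables $\xi$ and $\zeta$ below are independent.

\emph{Keys.} Each node $n$ has a uniformly random unit \emph{key} $e_n\in\mathbb R^d$. The \emph{key space} of a level has one block $k_n\in\mathbb R^d$ for each of its nodes, and $e_n$ is placed in block $n$. Define
\[
\kappa_n(k)=\big(\ip{k_n}{e_n}-\|k_n\|/2\big)_+^2,\qquad \kappa=\sum_n\kappa_n .
\]
The gradient of $\kappa_n$ is $2\sqrt{\kappa_n}\,(e_n-k_n/(2\|k_n\|))$, and is zero where $\kappa_n=0$. Direct differentiation shows that $\nabla\kappa$ is $5$-Lipschitz, that $\sqrt\kappa$ is $\frac32$-Lipschitz, and that
\begin{equation}
\begin{gathered}
\sqrt\kappa\le\|\nabla\kappa\|\le3\sqrt\kappa,\\
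\ip{\nabla\kappa}k=2\kappa,\qquad\ip{\nabla\kappa}{e_n}\ge0 .
\end{gathered}
\label{eq:kappa}
\end{equation}
Put $\hat\alpha_n=s(N_1\kappa_n(k))$ and $\alpha(k)=s(2\|\hat\alpha\|^2-1)\hat\alpha/\|\hat\alpha\|$, with $\alpha=0$ if $\hat\alpha=0$.

\emph{Shares.} Fix a node $n$ and a side $\sigma\in\{1,2\}$, and write $A=A^\sigma(w_n)$. We suppress the pair $(n,\sigma)$. Draw $\xi_i\sim\mathcal N(0,I_d/d)$ for $i\in A$, and let $\xi_i^\circ$ be $\xi_i$ minus the average of these vectors. With $\nu^2=\min\{16b,|A|\}$, define
\[
v=\frac1{\sqrt{|A|}}\sum_{i\in A}\xi_i,\quad h_i=v+\nu\xi_i^\circ,\quad u_i=\xi_i^\circ+\frac\nu{|A|}v .
\]
The \emph{shares} $h_i$ average to $v$, and
\begin{equation}
\sum_iu_i=\nu v,\qquad \mathbb E[u_ih_j^\top]=\frac\nu d\,\mathbf1_{\{i=j\}}I_d .
\label{eq:dual}
\end{equation}
The matrix that takes $(\xi_i)$ to $(u_i)$ is symmetric with eigenvalues in $\{1,\nu/\sqrt{|A|}\}$, so it is a contraction.

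The \emph{message space} of a level has one block in $\mathbb R^d$ for each pair $(n,\sigma)$. Let $H_i(k)$ have block $\alpha_n(k)(M/|A|)h_i$ if $i\in A$, and zero otherwise. Then $H=M^{-1}\sum_iH_i$ has blocks $\alpha_n(k)v$.

\emph{Tracers.} The product $\ip z{u_i}$ detects whether $z$ was built from $h_i$, but its gradient would disclose $u_i$. We hide this gradient in oscillating noise. For integers $|p|\le3d^4$, let $\Lambda_p(x)=(1-|d^4x-p|)_+$. These functions sum to $1$ on $[-3,3]$. With standard normal $\zeta_{ijp}$, define the \emph{tracer}
\[
\tau_i(z)=\sum_{j=1}^d\sum_p(u_{ij}+\zeta_{ijp})\int_0^{z_j}\Lambda_p(x)\,dx .
\]
Its gradient at a point depends on at most two of the \emph{slopes} $u_{ij}+\zeta_{ijp}$ for each coordinate $j$.

\emph{Update map.} For a message $z$, evaluate each tracer on its own block and put
\begin{align*}
a^\sigma_{n,i}&=s(\tau_i/\theta-1),\\
\varphi_n&=\prod_{\sigma=1}^2s\Big(1-b+\sum_{i\in A^\sigma(w_n)}s(\tau_i/\theta-3)\Big).
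\end{align*}
Let $\Phi=\sum_n\varphi_n$. If $\Phi>0$, let
\[
\bar w=\Phi^{-1}\sum_n\varphi_n\big(w_n+\Gamma_{w_n}(a^1_n,a^2_n)\big).
\]
If the next level is a root $n'$, put $\beta_{n'}=1$. Otherwise, for nodes $n'$ of the next level, put
\[
\hat\beta_{n'}=\prod_{j=1}^Ds\Big((D+1)\big(1-2|\bar w_j-w_{n',j}|/\mu\big)\Big)
\]
and $\beta=\hat\beta/\|\hat\beta\|$. Each of the $D+1$ lattices in $\mathcal W$ contributes at most one positive weight, at a memory within $\mu/2$ of $\bar w$. A coordinate of $\bar w$ is closer than $\mu/(2D+2)$ to a cell boundary for at most one lattice. Since there are $D$ coordinates, some $\hat\beta_{n'}$ equals $1$. Define
\[
U(z)=\big(1-s(\|z\|-2)\big)\,s(2\Phi-1)\sum_{n'}\beta_{n'}e_{n'},
\]
with $U=0$ if $\Phi\le1/2$. It takes values in the next key space.

\begin{lemma}[Regular data]
\label{lem:regular}
With probability at least $0.99$, the following hold on every level.
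\begin{enumerate}
\item[(a)] The singular values of each matrix $(\xi_i)_{i\in A}$ are within $d^{-1/4}$ of $1$. Also, $|\tau_i(z)-\ip z{u_i}|\le\theta/10$ for $\|z\|\le3$.
\item[(b)] We have $\|\alpha\|,\|U\|\le1$, $\|H\|\le2$, and $\|H_i\|\le C\sqrt b$. These maps have size at most $d^C$.
\item[(c)] Suppose that $\kappa(k)\ge1$, that at most $N_1$ of the $\kappa_n(k)$ are positive, and that $\|z-H(k)\|\le1/50$. Then $\|U(z)\|=1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) By Gaussian concentration, the singular values of one matrix violate the bound with probability at most $2e^{-c\sqrt d}$. At a point $x\in d^{-4}\mathbb Z\cap[-3,3]$, the sum $\sum_p\zeta_{ijp}\int_0^x\Lambda_p$ is Gaussian with variance at most $3d^{-4}$. With high probability, all these sums are at most $2d^{-3/2}$ in absolute value and all $|\zeta_{ijp}|\le\sqrt d$, since each bound fails with probability at most $2e^{-d/2}$. The union bounds are valid because the logarithm of the number of nodes is a polynomial that does not involve $d$. Between grid points a sum changes by at most $d^{-7/2}$. Adding the $d$ coordinates gives error at most $3/\sqrt d\le\theta/10$.

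(b) The norm bounds follow from (a). The map $\hat\alpha$ acts blockwise and has polynomial derivative bounds. Its normalization has bounded first and second derivatives. This handles $\alpha$, $H$, and $H_i$. The gradient of each tracer is bounded by $d^C$ and is $d^C$-Lipschitz. By (a), a node contributes to $U$ only if its blocks have norm at least $\theta$. Near any $z$ with $\|z\|\le3$, therefore, at most $C/\theta^2$ nodes contribute. The denominators $\Phi$ and $\|\hat\beta\|$ are at least $1/2$ on the support of $U$. The chain rule gives the bound.

(c) Some $\kappa_n(k)\ge1/N_1$, so $\alpha$ is a unit vector with at most $N_1$ nonzero entries. The nodes with $\alpha_n^2\ge1/(2N_1)$ carry at least half of $\|\alpha\|^2$. For one of them, both blocks $z_{n,\sigma}$ satisfy $\|z_{n,\sigma}-\alpha_nv\|\le0.03\alpha_n$. By (a) and \eqref{eq:dual},
\[
\sum_i\ip{z_{n,\sigma}}{u_i}\ge0.9\nu\alpha_n,\qquad\sum_i\ip{z_{n,\sigma}}{u_i}^2\le2\alpha_n^2 .
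\]
The terms that are at least $\nu\alpha_n/(2|A|)$ thus sum to at least $0.4\nu\alpha_n$. By Cauchy--Schwarz there are at least $\lceil\nu^2/16\rceil\ge b$ of them. Each is at least $5\theta$, so at least $b$ tracers on each side exceed $4\theta$. Hence $\varphi_n=1$. Since $\|z\|\le2$, the claim follows.
\end{IEEEproof}

\subsection{Construction of the Smooth Losses}

Using $H_i$ and $U$ directly would cost a polynomial factor in smoothness. We reduce this cost to a polylogarithmic factor by storing their arguments at successively doubled resolutions. The storage uses the Fourier embedding of the Gaussian kernel \cite{Rahimi2007}.

\begin{lemma}[Bounded code]
\label{lem:code}
For every Euclidean space $\mathcal V$, there are a map $\psi$ from $\mathcal V$ to the unit sphere of a real Hilbert space, an open set $\mathcal T$ in that space, a map $\dec:\mathcal T\to\mathcal V$, and a $[0,1]$-valued function $\chi$ supported in $\mathcal T$, with the following properties. The first and second derivatives of $\psi$, $\dec$, and $\chi$ are bounded by an absolute constant. If $\|y-\psi(z)\|\le1/40$, then $\chi(y)=1$ and $\|\dec y-z\|\le C\|y-\psi(z)\|$.
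\end{lemma}

\begin{IEEEproof}
Let $\psi(z)=\exp(\mathrm i\ip z\cdot)$ in the $L^2$ space of the standard Gaussian measure on $\mathcal V$, viewed as a real space. Then $\ip{\psi(z)}{\psi(z')}=e^{-\|z-z'\|^2/2}$. Gaussian moments bound the first three derivatives of $\psi$ by $1$, $\sqrt3$, and $\sqrt{15}$.

Let $\mathcal T$ consist of the points $y$ with $\|y-\psi(z_0)\|<1/20$ for some $z_0$. The function $z\mapsto\ip y{\psi(z)}$ exceeds $0.95$ at $z_0$. It is at most $e^{-1/8}+0.05<0.95$ when $\|z-z_0\|\ge1/2$. On the remaining ball, its Hessian has eigenvalues at most $-\frac34e^{-1/8}+\sqrt3/20<-1/2$. So it has a unique maximizer, which we call $\dec y$. The implicit function theorem, applied to its first-order condition, bounds the first two derivatives of $\dec$.

Since $\dec\psi(z)=z$, integration along a segment gives the error bound. The distance from $y$ to $\psi(\mathcal V)$ is $\|y-\psi(\dec y)\|$. We may therefore take $\chi(y)=1-s(1600\|y-\psi(\dec y)\|^2-1)$ on $\mathcal T$, and zero elsewhere.
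\end{IEEEproof}

Choose an integer $J=O(\log d)=O(\ell)$ such that $2^J$ exceeds the bound $d^C$ of Lemma~\ref{lem:regular}(b). For a map $h$, write
\[
\widetilde h(y)=\chi(y)\,h(2^{-J}\dec y).
\]
For regular data, $\widetilde\alpha$, $\widetilde H$, and $\widetilde U$ have size at most $C$, and $\widetilde H_i$ has size at most $C\sqrt b$.

Fix a small absolute constant $\delta\le1/100$. By compactness, each code has a finite-rank orthogonal projection $\Pi$ with $\|\Pi\psi(z)-\psi(z)\|\le\delta$ for $\|z\|\le2^Jd$. The codes and projections do not depend on the random data.

\emph{Variables and links.} Put $I=2J+3$. Stage $t\in\{1,\ldots,Z\}$ has a variable $k^t$ in the key space of level $t$, registers $y^t_1,\ldots,y^t_I$, and a clock $\lambda^t\in\mathbb R$. The constant $k^0$ is four times the key of root $0$. We drop $t$ where possible and write $y_0=k^{t-1}$. Register $y_l$ has the target $B_l(y_{l-1})$, where
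\[
B_l(y)=\begin{cases}
\Pi\psi(y),&l\in\{1,J+3\},\\
\widetilde H(y),&l=J+2,\\
\chi(y)\Pi\psi(2\dec y),&\text{otherwise}.
\end{cases}
\]
Here $H$ and $U$ are the maps of level $t-1$. Register $y_{J+2}$ lies in the message space of that level. The earlier registers lie in the range of $\Pi$ for the code of its key space, and the later ones in the range of $\Pi$ for the code of its message space. Define the \emph{decoded points}
\[
\hat k^t=2^{-J}\dec y_{J+1},\qquad \hat z^t=2^{-J}\dec y_I,
\]
taken to be zero where $\dec$ is undefined.

Suppose that $\|y_0\|\le d/2$ and every register is within $\delta$ of its target. By induction with Lemma~\ref{lem:code}, every factor $\chi$ equals $1$, and the $l$th doubling changes the rescaled decoded value by at most $C2^{-l}\delta$. For small $\delta$ this gives
\begin{equation}
\begin{gathered}
\|\hat k^t-k^{t-1}\|\le1/100,\qquad\|\hat z^t-H(\hat k^t)\|\le1/50,\\
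\widetilde U(y_I)=U(\hat z^t).
\end{gathered}
\label{eq:chain}
\end{equation}

\emph{Clock.} A plain sum of squared link errors would have false approximate stationary points, because each doubling amplifies the backward force. The clock prevents this by switching the links on in order and releasing them together. For $\lambda\in[0,I+1]$ and a parameter $\eta>0$, set
\begin{align*}
\pi_l(\lambda)&=s(\lambda-l+1)-s(\lambda-I),\\
\varrho(\lambda)&=\eta\big[(I+1)\,s(3(\lambda-I)-1)-\lambda\big].
\end{align*}
Both extend smoothly with period $I+1$. With $\chi_0(y)=1-s(\|y\|-3)$, define
\[
\mathcal M_t=\varrho(\lambda)+\sum_{l=1}^I\pi_l(\lambda)\chi_0(y_l)\|y_l-B_l(y_{l-1})\|^2 .
\]

\emph{Losses.} Let $\gamma_t=s(\kappa(k^{t-1})-1)\,[1-s(\kappa(k^t)-1)]$ and
\begin{equation}
\begin{aligned}
\bar f=\sum_{t=1}^Z\Big[&\gamma_t\mathcal M_t+C_2\sum_l(\|y^t_l\|-2)_+^2\\
&-C_3I\,s\big(\kappa(k^t)/3\big)+\omega(\|k^t\|-3)_+^2\\
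&+\omega\sqrt{1+\|k^t-4\widetilde U(y^t_I)\|^2}\,\Big].
\end{aligned}
\label{eq:loss}
\end{equation}
The constants $C_2,C_3$ are large. We choose $\eta=c/I$, then $\epsilon_1=c\eta^2$, then $\omega=c\epsilon_1$, each with a sufficiently small constant. Put $\epsilon_0=\omega/100$, so that $\epsilon_0\ge c/\ell^2$.

The loss $f_i$ of client $i$ is obtained from $\bar f$ by replacing, in every stage, $\|y_{J+2}-\widetilde H(y_{J+1})\|^2$ with
\[
\|y_{J+2}\|^2-2\ip{y_{J+2}}{\widetilde H_i(y_{J+1})}+2\|\widetilde\alpha(y_{J+1})\|^2 .
\]
Let $f=M^{-1}\sum_if_i$.

\begin{lemma}[Stationary points contain the last key]
\label{lem:stationary}
For regular data, each $\nabla f_i$ is $C\ell\sqrt b$-Lipschitz, and $f(0)-\inf f\le C\ell Z$. Suppose that $\|\nabla f(x)\|\le\epsilon_0/2$ and that, for each $t$, at most $N_1$ of the $\kappa_n(\hat k^t)$ are positive. Then $\kappa(k^Z)>0$.
\end{lemma}

\begin{IEEEproof}
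The function $\mathcal M_t$ has size at most $CI$, and its version for client $i$ has size at most $C(I+\sqrt b)$. By \eqref{eq:kappa}, $\gamma_t$ and $s(\kappa/3)$ have bounded size. The other terms of a stage have $C$-Lipschitz gradients. Stages of equal parity use disjoint variables, which proves the smoothness bound. Each stage of $f$ is at least $-CI$ everywhere and at most $CI$ at the origin. This proves the gap bound.

The difference $2\|\widetilde\alpha\|^2-\|\widetilde H\|^2$ is a diagonal quadratic form in $\widetilde\alpha$ with coefficients $O(d^{-1/4})$. Hence $\|\nabla f-\nabla\bar f\|\le CZd^{-1/4}$. Since $\epsilon_0\ge c/\log^2d$, for large $d$ we obtain $\|\nabla\bar f(x)\|\le\epsilon_0$. Suppose that $\kappa(k^Z)=0$.

\emph{Step 1: the variables are bounded.} Apart from the $C_2$ term, the gradient in a register has norm at most $C$. For large $C_2$, all registers thus have norm less than $3$, and $\chi_0=1$ near them. Apart from the term $\omega(\|k^t\|-3)_+^2$, the gradient in $k^t$ has norm at most $CI$. Hence $\|k^t\|\le CI/\omega\le d/2$.

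\emph{Step 2: one stage is fully active.} Suppose that $\kappa(k^t)\in[1,2]$ for some $t\ge1$, and differentiate along $\nabla\kappa/\|\nabla\kappa\|$. The $C_3$ term contributes at most $-cC_3I$. The gradient of $\omega(\|k^t\|-3)_+^2$ is $k^t$ times a number in $[0,2\omega]$, so it contributes at most $C$ by \eqref{eq:kappa}. The other terms contribute at most $CI$, independently of $C_3$. For large $C_3$, this contradicts stationarity.

Since $\kappa(k^0)=4$, there is therefore a stage $t$ with $\kappa(k^{t-1})>2$ and $\kappa(k^t)<1$. Near $x$ we have $\gamma_t=1$ and, if $t<Z$, $\gamma_{t+1}=0$.

\emph{Step 3: its links are accurate.} Put $\varepsilon_l=y_l-B_l(y_{l-1})$, so that $\|\varepsilon_l\|\le5$. The last term of \eqref{eq:loss} has gradient of norm at most $C\omega$. Hence $\mathcal M_t+C_2\sum_l(\|y_l\|-2)_+^2$ has gradient of norm at most $\epsilon_1$ in the registers and the clock. Reduce $\lambda$ modulo $I+1$.

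Suppose that $\lambda\in[l-1,l]$ with $l\le I$. Later links have weight zero. The gradient in $y_l$ is $2\pi_l\varepsilon_l$ plus a nonnegative multiple of $y_l$. That multiple is nonzero only if $\|y_l\|>2\ge\|B_l\|$, in which case $\ip{y_l}{\varepsilon_l}\ge0$. Thus $\pi_l\|\varepsilon_l\|\le\epsilon_1$. Using $s'\le C\sqrt s$, we get
\[
\partial_\lambda\mathcal M_t=\pi_l'\|\varepsilon_l\|^2-\eta\le C\sqrt{\epsilon_1}-\eta<-\epsilon_1,
\]
a contradiction. So $\lambda\in[I,I+1]$ and
\[
\partial_\lambda\mathcal M_t=\varrho'(\lambda)-s'(\lambda-I)\sum_l\|\varepsilon_l\|^2 .
\]
Outside the middle third of this interval, the right side is at most $-\eta$, which is again impossible. In the middle third, $s'\ge c$ and $\varrho'\le CI\eta$. Therefore $\sum_l\|\varepsilon_l\|^2\le C(I\eta+\epsilon_1)\le\delta^2$.

Now \eqref{eq:chain} holds. It gives $\kappa(\hat k^t)\ge1$, so Lemma~\ref{lem:regular}(c) applies. Hence $\bar e=\widetilde U(y_I)$ is a unit vector and a nonnegative combination of keys.

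\emph{Step 4: its key variable is not stationary.} Write $k=k^t$. The gradient in $k$ is
\[
\omega'(k-4\bar e)+\rho_1k-\rho_2\nabla\kappa(k).
\]
Here $\omega'=\omega/\sqrt{1+\|k-4\bar e\|^2}$ and $\rho_1,\rho_2\ge0$, with $\rho_1=0$ if $\|k\|\le3$. Let $k^+=\sum_n\ip{k_n}{e_n}_+e_n$ and $k^-=k-k^+$. Then
\[
\ip k{k^-}=\|k^-\|^2,\quad\ip{\bar e}{k^-}\le0,\quad\ip{\nabla\kappa}{k^-}\le0 .
\]
Testing the gradient against $k^-$ gives $\omega'\|k^-\|\le\epsilon_0$.

The definition of $\kappa$ gives $\|k^+\|\le2\sqrt\kappa+\|k^-\|$, so $\|k\|\le2+2\|k^-\|$. It follows that $\|k^-\|\le(7+2\|k^-\|)/100$. Thus $\|k^-\|\le0.1$, $\|k\|\le2.2$, $\rho_1=0$, and $\omega'\ge\omega/7.2$. By \eqref{eq:kappa}, the inner product of the gradient with $\bar e$ is at most $-1.8\omega'\le-\omega/4$. This contradicts stationarity.
\end{IEEEproof}

\subsection{From Methods to Plays}

\begin{lemma}[Simulation]
\label{lem:simulation}
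Fix a method and its seed, and run it on $f_1,\ldots,f_M$. With probability at least $0.98$, the data are regular and the following holds for every schedule. If $\|\nabla f(\hat x)\|\le\epsilon_0/2$, then the game has a complete play for that schedule.
\end{lemma}

\begin{IEEEproof}
Fix a schedule. Regard $\hat x$ as a last, unanswered query whose past contains all the others, so that there are $N_0$ queries.

\emph{An ideal oracle.} Root $0$ is open, and its key is disclosed, from the start. For a query $X$ with cohort $B$, let $O(X)$ consist of root $0$ and the nodes opened in its past. The ideal oracle acts as follows.
\begin{enumerate}
\item It discloses $\sum_{i\in B\cap A}h_i$ for both sides of every node in $O(X)$.
\item For each $t$ with $\|\hat z^t\|<3$, it discloses all tracer values at $\hat z^t$ and the slopes on which their gradients depend.
\item For each such $t$ with $\Phi>1/2$, it opens the nodes $n'$ of level $t$ with $\beta_{n'}>0$ and discloses their keys.
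\end{enumerate}
It returns the value and gradient of $\sum_{i\in B}f_i$, computed with $\kappa_n$ replaced by zero for $n\notin O(X)$.

A nonnegative differentiable weight has zero gradient wherever it vanishes. Hence this reply is determined by the disclosures to $X$ and its past. For the same reason, it equals the true reply if $\kappa_n$ vanishes at the points $k^t,\hat k^t$ for all $n\notin O(X)$. At most $N_1$ nodes are ever opened.

Call a query $X$ of the ideal run \emph{bad} in either of two cases.
\begin{enumerate}
\item[(B1)] For some $n\notin O(X)$, $\kappa_n$ is positive at one of its points $k^t,\hat k^t$.
\item[(B2)] For some $t$ with $\|\hat z^t\|<3$ and some pair $(n,\sigma)$, we have $|\ip{\hat z^t_{n,\sigma}}u|>\theta/2$ for a \emph{hidden} vector $u$.
\end{enumerate}
Hidden vectors are defined by the cohorts whose sums for $(n,\sigma)$ were disclosed in the past of $X$. The vector $u_i$ is hidden if none of these cohorts contains $i$. The vector $u_i-u_j$, for $i\ne j$, is hidden if each of them contains both or neither of $i,j$.

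\emph{Probability of (B1).} Fix $X$ and $n$, and run only the past of $X$. Until $n$ is opened, this run does not depend on $e_n$. A fixed unit vector has inner product greater than $1/2$ with $e_n$ with probability at most $e^{-d/8}$. So (B1) has probability at most $2e^{-d/8}$ for this $X$ and $n$.

\emph{Probability of (B2).} Fix $X$, $(n,\sigma)$, and $u$. Write $u=\varsigma\hat u/\sqrt d$, where $\hat u$ is standard Gaussian and $\varsigma\le\sqrt2$. Condition on all keys, on the data of all other pairs, and on the residuals of the $\xi_i$ after regression on $\hat u$. Run the past of $X$, and stop before any disclosure that would make $u$ cease to be hidden.

By \eqref{eq:dual}, the share sums disclosed for $(n,\sigma)$ are uncorrelated with $u$, so the conditioning fixes them. The remaining randomness is the standard Gaussian vector $\Xi=(\hat u,\zeta)$. The run observes it only through slopes and tracer values, which are adaptively chosen affine functions of $\Xi$.

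Apply Gram--Schmidt to their linear parts to obtain orthonormal vectors $o_1,o_2,\ldots$. By rotational invariance, $\ip{o_l}\Xi$ is standard normal given the earlier observations. Let $P$ be the projection onto the coordinates of $\hat u$. Given all observations, $\hat u$ is Gaussian with covariance at most the identity and mean
\[
\bar u=\sum_l\ip{o_l}\Xi\,Po_l .
\]

The linear part of a slope is $\zeta_{ijp}+a\hat u_j/\sqrt d$ with $|a|\le1$. Distinct slopes involve distinct $\zeta$, and each $j$ occurs in at most $2N_0M$ disclosed slopes. By Cauchy--Schwarz, the squared operator norm of $P$ on their span is at most $2N_0M/d$. Since $P$ has rank $d$, its squared Hilbert--Schmidt norm there is at most $2N_0M$. Each of the at most $N_0M$ tracer values adds at most $1$. Hence, in every run,
\[
\sum_l\|Po_l\|^2\le3N_0M .
\]

We use the hyperbolic cosine argument of \cite{Pinelis1994}. The Hessian of $y\mapsto\cosh(\vartheta\|y\|)$ is at most $\vartheta^2\cosh(\vartheta\|y\|)$ times the identity. By the heat equation, the $l$th increment of $\bar u$ multiplies the expectation of this function by at most $\exp(\vartheta^2\|Po_l\|^2/2)$. The resulting supermartingale gives
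\[
\Pr(\|\bar u\|\ge x)\le2\exp\big(-x^2/(6N_0M)\big).
\]
If the run reaches $X$, the observations determine $\hat z^t_{n,\sigma}$. Then (B2) requires either $\|\bar u\|>\theta\sqrt d/18$ or a deviation greater than $\theta\sqrt d/6$ of a centered Gaussian with variance at most $9$. Its probability is at most $4\exp(-c\theta^2d/(N_0M))$.

\emph{Union bound.} There are at most $M^{MR}$ schedules. The logarithm of the number of choices of schedule, query, node, side, and vector $u$ is thus a polynomial that does not involve $d$. For large $d$, with probability at least $0.99$ no query is bad under any schedule. Assume this event and regularity. By induction, the ideal and true runs coincide.

\emph{The play.} Let $O_{r,g}$ consist of root $0$ and the nodes opened before window $r$ or by server $g$ in window $r$. When a query of that server and window opens $n'$, take as moves the triples $(n,a_n^1,a_n^2)$ with $\varphi_n>0$. The definitions of $\bar w$ and $\beta$ give (P1). If $\varphi_n>0$, at least $b$ tracers on each side exceed $3\theta$, which gives (P2).

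If $a^\sigma_{n,i}>0$, then $\ip{\hat z^t_{n,\sigma}}{u_i}>0.9\theta$, so $u_i$ is not hidden. Some query $X'$ in the past therefore had $n\in O(X')$ and a cohort containing $i$. In particular, $n\in O_{r,g}$.

If $n\notin O_{<r}$, every such query was made by server $g$ in window $r$, and so $i\in\mathcal C_{r,g}$. In this case take $i$ on side $1$ with $\tau_i>3\theta$, and any other $j\in A^1(w_n)$ in the same cohort. Cohorts of one window are disjoint, so $u_i-u_j$ is hidden. Hence $\tau_j>3\theta-\theta/2-\theta/5>2\theta$ and $a^1_{n,j}=1$. This proves (P3).

Finally, the output is not bad, so at most $N_1$ of the $\kappa_n(\hat k^t)$ are positive there. If $\|\nabla f(\hat x)\|\le\epsilon_0/2$, Lemma~\ref{lem:stationary} gives $\kappa(k^Z)>0$. Since (B1) does not occur, root $Y$ is open.
\end{IEEEproof}

\subsection{Window Complexity Bound}

\begin{theorem}[Window lower bound]
\label{thm:lower}
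There is an absolute constant $c>0$ with the following property. Let $\ell=\log_2(NMT)$ and suppose that
\begin{equation}
1\le R\le c\max\Big\{\frac T{\ell^6q},\ \frac T{\ell^6\sqrt m},\ \frac{T^2}{\ell^{16}(T+S+M)}\Big\}.
\label{eq:lower}
\end{equation}
For every method there are losses satisfying Assumption~\ref{assu:smooth} such that, with probability at least $0.9$ over the seed, $\|\nabla F(\hat x)\|>\epsilon$ under every $(R,q,S)$-schedule.
\end{theorem}

\begin{IEEEproof}
Condition \eqref{eq:lower} implies $R\le T$. Given a game, let $L_0=C\ell\sqrt b$ be the smoothness bound of Lemma~\ref{lem:stationary}, and set
\[
F_i(x)=\frac{La^2}{L_0}f_i(x/a),\qquad a=\frac{2\epsilon L_0}{L\epsilon_0}.
\]
For regular data these losses are $L$-smooth. Moreover, $\|\nabla F(x)\|\le\epsilon$ exactly when $\|\nabla f(x/a)\|\le\epsilon_0/2$. The initial gap is at most $C\ell^6\sqrt b\,Z\epsilon^2/L$. Thus Assumption~\ref{assu:smooth} holds if
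\[
Z\le T_b:=\frac{c_2T}{\ell^6\sqrt b}
\]
for a small absolute $c_2$. By Lemma~\ref{lem:simulation} and Fubini's theorem, some regular data satisfy the conclusion of that lemma with probability at least $0.98$ over the seed. It therefore suffices to find a game with $Z\le T_b$ and no complete play.

The exclusion game with $Y=R$ has no complete play, and it fits whenever $RE\le T_b$. Taking $b=1$ gives $E\le6q$ and covers the first term of \eqref{eq:lower}. Taking $b=\max\{1,\lfloor c_0m/16\rfloor\}$ gives $E\le C$ and covers the second.

For the third term we may assume $S<\infty$. With a large constant $C_4$, let
\[
b=\big\lceil\big(C_4\ell^9(S+M)/T\big)^2\big\rceil .
\]
If $b$ is not admissible, then $C_4\ell^9(S+M)/T\ge\sqrt{c_0M/32}$. The third term is then at most a constant times the second, which is already covered. Otherwise we use the expansion game. The choice of $b$ gives
\[
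\frac{\ell^2(S+M)}b\le\frac{T_b}{c_2C_4\ell}.
\]
For large $C_4$ this implies $E\le T_b$, so $Y=\lfloor T_b/E\rfloor$ gives $T_b/2\le Z\le T_b$. It also makes the handover term in \eqref{eq:expansion} at most half of the right side. A complete play would thus require
\[
R\ge\frac{c'T}{\ell^7\sqrt b}\ge\frac{c''T^2}{\ell^{16}(T+S+M)}.
\]
Taking $c<c''$ completes the proof.
\end{IEEEproof}

For $N\ge m$ and $T+S\ge M$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to a power of $\ell$, which proves \eqref{eq:main}. The first two terms of \eqref{eq:lower} need no condition on $S$. In particular, a method with $q=1$ needs $\Omega(T/\ell^6)$ windows for every group size and grouping policy. If only $M_a$ groups can be activated per physical round, as in \cite{Wei2026}, each of these windows takes $\lceil G/M_a\rceil$ rounds.

\section{Conclusion}
\label{sec:conclusion}

We characterized, up to polylogarithmic factors, how client grouping affects the number of cloud updates in smooth nonconvex optimization. Methods that work with one objective per group cannot improve on the order of gradient descent by any choice of groups. A polynomial improvement requires both separately observable cohorts and continued handovers, in the amounts given by \eqref{eq:main}. The lower bound is a worst-case statement whose instances have very large dimension, so it does not exclude gains for low-dimensional or convex losses. The logarithmic factors have not been optimized, and the exact handover term for short runs with $T+S<M$ remains open.

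\end{document}
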